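# Nonnegative Matrix Factorization to Fixed Additive Accuracy: An exp(Õ(r^{3/2})) Stochastic Gradient Algorithm and a Matching Lower Bound under the Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of approximately solving the nonnegative matrix factorization (NMF) problem grows with the rank $r$. We give a variant of projected stochastic gradient descent (SGD) with a sparse random initialization. For every nonnegative matrix $V$, it comes within $\varepsilon\|V\|_F^2$ of the optimal squared error with probability at least $\exp(-O(r^{3/2}\varepsilon^{-3}\log 2r))$, whatever the size of $V$. Restarting it gives an approximation algorithm whose cost is linear in the size of $V$.

We then show that the power $3/2$ is optimal under the randomized Exponential Time Hypothesis (ETH). There are constants $\varepsilon_0>0$ and $C$ such that no algorithm reaches accuracy $\varepsilon_0$ in time $\exp(r^{3/2}/\log^C 2r)$ times a polynomial, even on matrices that have an exact factorization. Under the same hypothesis, a power of $1/\varepsilon$ in the exponent is also necessary. The lower bound uses a probabilistically checkable proof whose constraint graph is built from the symmetries of a projective plane.

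# Chapter 1: Introduction

## 1.1 Our Problem

For a nonnegative matrix $V\in\mathbb R^{m\times n}$ and a positive integer $r$, let

$$\mathrm{OPT}_r(V)=\min\{\|V-WH\|_F^2:\ W\in\mathbb R_+^{m\times r},\ H\in\mathbb R_+^{r\times n}\}.\tag{1.1}$$

We call a feasible pair an *$\varepsilon$-solution* if $\|V-WH\|_F^2\le \mathrm{OPT}_r(V)+\varepsilon\|V\|_F^2$. We prove two results about the cost of finding one.

- A restarted stochastic gradient method finds an $\varepsilon$-solution, with probability at least $2/3$, in $\exp(O(r^{3/2}\varepsilon^{-3}\log 2r))\,mn$ arithmetic operations (Theorem 4).
- For an absolute constant $\varepsilon_0>0$, finding an $\varepsilon_0$-solution is NP-hard even when $\mathrm{OPT}_r(V)=0$. Under the randomized ETH, the exponent $r^{3/2}$ can be improved by at most logarithmic factors (Theorem 7 and Corollary 8).

## 1.2 Motivation

Slavin's thesis [19] proposes projected SGD for (1.1). It asks for guarantees on how well $WH$ approximates $V$, since a small gradient does not provide one. Its theorems omit the projection and require a starting point near a minimizer. Random initialization, the projection, and SGD without a zero-loss solution are left open. Its experiments succeed from random starting points, and they show test error leveling off while the objective is still decreasing. As Bottou and Bousquet argue more generally [6], this makes a fixed accuracy a natural target.

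We therefore ask how likely a run from a random start can be to reach a fixed accuracy, in the worst case. For small fixed accuracy, and under the randomized ETH, the answer is $\exp(-\tilde\Theta(r^{3/2}))$. The positive result concerns a modification of the iteration in [19]. The negative result covers every polynomial-time method.

## 1.3 Related Work

Vavasis proved that exact NMF is NP-hard [20]. Arora, Ge, Kannan and Moitra showed that, under the ETH, it has no $(mn)^{o(r)}$ algorithm [1]. Moitra solved the exact problem in time $(2^rmn)^{O(r^2)}$ [15].

Arora et al. also considered approximation [1, Theorem 6.1]. If some factorization has relative Frobenius error $\delta$, they find one with relative error $O(\delta^{1/2}r^{1/4})$ in time $2^{\mathrm{poly}(r\log(1/\delta))}\mathrm{poly}(m,n)$. This guarantee becomes trivial once $\delta$ is of order $r^{-1/2}$. Bhaskara et al. gave approximation schemes, with exponent quadratic in $r$, for the variant in which $W$ has orthonormal columns [5]. We know of no published scheme for (1.1) with a subquadratic exponent, and of no published superlinear lower bound on the exponent at constant accuracy.

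Our algorithm combines length-squared sampling [11], Maurey's sparsification argument [17], guessing a solution on a small sample [2], and the standard convex analysis of SGD [16]. The additional observation is that nonnegativity lets us sparsify one side of each rank-one term.

Our lower bound rests on the short probabilistically checkable proofs (PCPs) of Ben-Sasson and Sudan [3] and Dinur [8]. Routing a PCP onto a structured graph appears in [18, 9], and routing by random walks in [7]. Testers with a fixed query pattern appear in [10], and gap amplification that preserves structure appears in [14]. Rectangular PCPs [4] are a related notion.

## 1.4 Organization of this Paper

Chapter 2 states the known results we use. Chapter 3 develops the algorithm. Chapter 4 proves its guarantee (4.1), constructs the PCP (4.2), and proves the lower bound (4.3). Chapter 5 lists open questions.

# Chapter 2: Background

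## 2.1 Matrix Factorization Preliminaries

Nonnegative vectors have nonnegative inner products, so they satisfy

$$\Big\|\sum_a v_a\Big\|^2\ge\sum_a\|v_a\|^2.\tag{2.1}$$

In particular, if $W\ge0$ has unit columns and $h\ge0$, then $\|h\|\le\|Wh\|$. By compactness, the minimum in (1.1) is attained.

## 2.2 Constraint Graphs

A *constraint graph* is a multigraph with an alphabet $\Sigma$ and, for each edge, an orientation and a set $\varphi\subseteq\Sigma^2$ of allowed pairs. Its *gap* is the least fraction of edges violated by an assignment of letters to vertices. By *expanders* we mean regular multigraphs of bounded degree whose spectral gap is bounded below by an absolute constant.

**Theorem 1** (Dinur [8]; part (a) uses [3]). *The transformations in (a)–(c) take polynomial time and preserve satisfiability.*

*(a) A 3-CNF formula with $N$ clauses can be converted to a constraint graph of bounded degree and alphabet, with $N(\log N)^{O(1)}$ edges. Its gap is $\Omega(1)$ if the formula is unsatisfiable.*

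*(b) Replace each vertex by a cloud containing one vertex per incident edge end, joined by an expander of equality constraints. This gives a regular graph of bounded degree, and reduces the gap by at most a constant factor.*

*(c) Let the graph be an expander with a loop at every vertex. For fixed $h$, its $h$-th power has the same vertices, one edge per walk of length $h$, and an alphabet of constant size. Its gap is at least $c\sqrt h\min\{\mathrm{gap},1/h\}$. Here $c>0$ depends only on the original degree, spectral gap and alphabet.*

*(d) There are a finite alphabet $\Sigma_0\supseteq\{0,1\}$ and $c_0>0$ with the following property. Every nonempty $\mathcal R\subseteq\{0,1\}^w$ has a "tester", which is a constraint graph over $\Sigma_0$ with $w$ Boolean input vertices. Every input in $\mathcal R$ extends to a satisfying assignment. If an input is at relative Hamming distance $\delta$ from $\mathcal R$, every extension violates at least a fraction $c_0\delta$ of the edges.*

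We use the *randomized ETH* in the following form, which follows from its usual form by the sparsification lemma [12]: no bounded-error randomized algorithm decides 3-CNF formulas with $N$ clauses in time $2^{o(N)}$.

## 2.3 Expanders

**Theorem 2** (see [8, 13]). *Expanders of a fixed degree can be built in polynomial time on any number of vertices. The Cayley graphs of $SL_3(\mathbb F_p)$, for $p$ prime, with respect to the elementary matrices $I\pm E_{ab}$ ($a\ne b$), are expanders.*

The same generators therefore give an expander on any set on which this group acts transitively. A Cartesian product of boundedly many expanders is again an expander.

# Chapter 3: Problem Formulation

## 3.1 Normalizing the Problem

Delete the zero rows and columns of $V$, and scale so that $\|V\|_F=1$. Put

$$\pi_i=\|V(i,:)\|^2,\qquad \rho_j=\|V(:,j)\|^2,\qquad X_{ij}=V_{ij}/\sqrt{\pi_i\rho_j}.$$

Write $\mathbb E_i$ and $\mathbb E_j$ for averages under $\pi$ and $\rho$. Then

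$$\mathbb E_jX_{ij}^2=1\ \text{ for all } i,\qquad \mathbb E_iX_{ij}^2=1\ \text{ for all } j.\tag{3.1}$$

Let $\|\cdot\|_w$ be the Euclidean norm in which the index $i$ has weight $\pi_i$, the index $j$ has weight $\rho_j$, and the latent index is unweighted. For example, $\|W\|_w^2=\mathbb E_i\|W(i,:)\|^2$. Rescaling the rows of $W$ and the columns of $H$ turns (1.1) into the minimization of $\|X-WH\|_w^2$. We denote the minimum by $f^*$, and note that $f^*\le1$.

## 3.2 Developing an SGD Algorithm

Write the product as $AF+BG$. With $A$ and $G$ fixed, the loss is jointly convex in $(F,B)$. We choose $A$ and $G$ at random, train $F$ and $B$, and then train the whole left factor.

For $\varepsilon\in(0,1]$, set

$$\alpha=\varepsilon/408,\qquad T=\lceil r/\alpha^2\rceil,\qquad \theta=\alpha r^{-1/4},\qquad q=1/(2\sqrt r).$$

**Algorithm A: SGD for NMF from a Sparse Random Start**

1. Draw $s\in\{0,\dots,r\}$ and $\tau,\tau'\in\{0,\dots,T-1\}$ uniformly and independently. Fill $A\in\mathbb R^{m\times s}$ and $G\in\mathbb R^{(r-s)\times n}$ with independent entries, equal to $z\theta$ with probability $(1-q)q^z$ for $z=0,1,\dots$. Set $F=0$ and $B=0$.
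2. Repeat $\tau$ times. Draw $i\sim\pi$ and $j\sim\rho$. With $R=X-AF-BG$, update
$$F\leftarrow\max\{F+\alpha A(i,:)^TR(i,:),\,0\},\qquad B\leftarrow\max\{B+\alpha R(:,j)G(:,j)^T,\,0\}.$$
3. Set $H=\begin{bmatrix}F/\sqrt r\\ G\end{bmatrix}$ and $W=0$. Repeat $\tau'$ times. Draw $j\sim\rho$. With $d=X(:,j)-WH(:,j)$, update
$$W\leftarrow\max\Big\{W+\alpha\,\frac{d\,H(:,j)^T}{\max\{1,\|d\|_w\}},\,0\Big\}.$$
4. Replace $H$ by a minimizer of $\|X-WH\|_w$ over $H\ge0$, and undo the normalization.

Step 3 uses the update of $W$ from [19], with the residual clipped.

# Chapter 4: Analytic Results

## 4.1 SGD with No Zero-Loss Solution Assumed

We first show that a sparse choice of $A$ and $G$ suffices.

**Lemma 3.** *For some $s$ there are nonnegative matrices $A^*,F^*,B^*,G^*$, of the shapes in Algorithm A, such that:*

*(a) the entries of $A^*$ and $G^*$ are multiples of $\theta$, and the rows of $A^*$ and columns of $G^*$ have norm at most 2;*

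*(b) $\mathbb E_i\|A^*(i,:)\|_1+\mathbb E_j\|G^*(:,j)\|_1\le3r^{1/4}$;*

*(c) $\|F^*\|_w^2+\|B^*\|_w^2\le r$;*

*(d) $\|X-A^*F^*-B^*G^*\|_w^2\le f^*+6\alpha$.*

*Proof.* Write an optimal product as $M=\sum_{a=1}^r\sigma_au_av_a^T$, with all quantities nonnegative and $\|u_a\|_w=\|v_a\|_w=1$. Each row of $M$ is the projection of the corresponding row of $X$ onto a convex cone, so it has weighted norm at most 1. The same holds for columns. By (2.1),

$$\sum_a\sigma_a^2u_a(i)^2\le1,\qquad\sum_a\sigma_a^2v_a(j)^2\le1,\qquad\sum_a\sigma_a^2\le1.\tag{4.1}$$

Let $\lambda_a=\mathbb E_iu_a(i)$ and $\mu_a=\mathbb E_jv_a(j)$. Then $\sum_a\sigma_a\lambda_a\mu_a=\mathbb E_i\mathbb E_jM_{ij}\le1$. Two applications of Cauchy–Schwarz give

$$\sum_a\sigma_a\min\{\lambda_a,\mu_a\}\le\Big(\sum_a\sigma_a\Big)^{1/2}\Big(\sum_a\sigma_a\lambda_a\mu_a\Big)^{1/2}\le r^{1/4}.\tag{4.2}$$

If $\lambda_a\le\mu_a$, make $\sigma_au_a$ a column of $A$ and $v_a^T$ a row of $F^*$. Otherwise, make $u_a$ a column of $B^*$ and $\sigma_av_a^T$ a row of $G$. This gives (c).

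Round each entry $x$ of $A$ and $G$ to an adjacent multiple of $\theta$, independently and without bias. The variance is at most $\theta x$. By (4.2), the total squared weighted rounding error has expectation at most $\theta r^{1/4}=\alpha$. The expected loss rises by the same amount, because the cross terms have mean zero.

Next, set to zero each row of $A$ and column of $G$ whose rounding error has norm greater than 1. Call the results $A^*$ and $G^*$. Then (4.1) gives (a). By Markov's inequality, the discarded rows and columns have expected total weight at most $\alpha$.

Discarding lowers entries of the product while keeping them nonnegative. It therefore raises the squared error of an affected entry by at most $X_{ij}^2$. By (3.1), the expected loss is now at most $f^*+2\alpha$. The loss is never below $f^*$, so (d) fails with probability at most $1/3$. By (4.2), (b) also fails with probability at most $1/3$. Some outcome satisfies both. ∎

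**Theorem 4.** *For every nonnegative $V\neq0$, every $r$ and every $\varepsilon\in(0,1]$, Algorithm A returns an $\varepsilon$-solution with probability at least*

$$\exp\big(-O(r^{3/2}\varepsilon^{-3}\log2r)\big).$$

*Keeping the best of independent runs gives an $\varepsilon$-solution, with probability at least $2/3$, in $\exp(O(r^{3/2}\varepsilon^{-3}\log2r))\,mn$ arithmetic operations. The implied constants are absolute.*

*Proof.* We first analyze an ideal run, in which $(A,G)=(A^*,G^*)$.

*Step 2 of the ideal run.* Let $\Phi(F,B)=\|X-A^*F-BG^*\|_w^2$. In the weighted inner product, the update direction has mean $-\frac12\nabla\Phi$. By Lemma 3(a), its second moment is at most $8\Phi$.

Let $D_k=\|F_k-F^*\|_w^2+\|B_k-B^*\|_w^2$, and write $\Phi(F_k,B_k)=f^*+e_k$, where $e_k\ge0$. Convexity, nonexpansiveness of the projection and Lemma 3(d) give

$$\mathbb ED_{k+1}\le\mathbb E\big[D_k-\alpha(e_k-6\alpha)+8\alpha^2(1+e_k)\big]\le\mathbb ED_k-\tfrac\alpha2\mathbb Ee_k+14\alpha^2.$$

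Since $D_0\le r$, we have $\mathbb ED_k\le15r$ for $k<T$. Summing the recursion and using Lemma 3(c), we obtain

$$\mathbb Ee_\tau\le30\alpha,\qquad\mathbb E\big[\|F_\tau\|_w^2+\|B_\tau\|_w^2\big]\le32r.\tag{4.3}$$

*Step 3 of the ideal run.* Let $W^\circ=[\sqrt rA^*,\ B_\tau]$. Then $\mathbb E\|W^\circ\|_w^2\le36r$ and $\mathbb E\|H\|_w^2\le36$. Define $\psi(x)=x^2$ on $[0,1]$ and $\psi(x)=2x-1$ for $x>1$, and put

$$\Psi(W)=\mathbb E_j\,\psi\big(\|X(:,j)-WH(:,j)\|_w\big).$$

This function is convex, and $\Psi(W^\circ)\le f^*+e_\tau$. The zero code fits each column with error 1, and $\min\{1,x^2\}\le\psi(x)$. Thus the loss after Step 4 lies between $f^*$ and $\Psi(W)$.

The update direction has mean $-\frac12\nabla\Psi$ and second moment at most $\|H\|_w^2$. Conditionally on the past,

$$\mathbb E\|W_{k+1}-W^\circ\|_w^2\le\|W_k-W^\circ\|_w^2-\alpha\big(\Psi(W_k)-\Psi(W^\circ)\big)+\alpha^2\|H\|_w^2.$$

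Summing and using (4.3) gives $\mathbb E\Psi(W_{\tau'})\le f^*+102\alpha=f^*+\varepsilon/4$. So $\Psi(W_{\tau'})\le f^*+\varepsilon$ with probability at least $3/4$.

*The actual run.* Draw in advance $T$ row indices and $2T$ column indices for Steps 2 and 3. Let $I$ and $J$ be the resulting sets. The updates of $F(:,J)$ and $B(I,:)$ use only $A(I,:)$, $G(:,J)$ and

$$R(I,J)=X(I,J)-A(I,:)F(:,J)-B(I,:)G(:,J).$$

Step 3 reads $H$ only in the columns $J$. Hence the actual and ideal runs return the same output whenever $s$ is correct, $A(I,:)=A^*(I,:)$, and $G(:,J)=G^*(:,J)$.

These conditions prescribe at most $2Tr$ entries. Let $Z\theta$ be their sum. Lemma 3(b) gives $\mathbb EZ\le6T\sqrt r/\alpha$. So, with probability at least $1/2$, the ideal run succeeds and $Z\le24T\sqrt r/\alpha$. Given such indices and stopping times, the initialization matches with probability at least

$$\frac{(1-q)^{2Tr}q^{Z}}{r+1}\ge\exp\big(-O(T\sqrt r\,\alpha^{-1}\log2r)\big).$$

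This proves the first claim. Step 4 can be solved by trying all $2^r$ supports for each column, so one run costs $2^{O(r)}\varepsilon^{-2}mn$ operations. The second claim follows. ∎

### Discussion of Theorem 4

The initialization needs to be correct only on the $O(r/\varepsilon^2)$ rows and columns that SGD visits. On average, each of these needs only $O(\sqrt r/\varepsilon)$ nonzero entries. The product of these two counts gives the exponent.

We count square roots as arithmetic operations, but exact arithmetic is not essential. On a successful run, the iterates and the Lipschitz constants of the steps and of $\Psi$ are at most exponential in a polynomial of the input length, $r$ and $1/\varepsilon$. Polynomially many bits of precision therefore suffice.

## 4.2 Constraint Graphs on a Projective Plane

Take the projective plane over $\mathbb F_p$, and replace each point and each line by $\Lambda$ copies, preserving incidence. From now on, "points" and "lines" are these copies. The case $\Lambda=1$ suffices for constant accuracy.

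There are $n_0=\Lambda(p^2+p+1)$ points and $n_0$ lines, each with $t=\Lambda(p+1)$ incidences. Two lines share $t$ points if they are copies of the same projective line, and $\Lambda$ points otherwise. Hence, for each line $\ell$,

$$\sum_{\ell'}|\ell\cap\ell'|^2\le2\Lambda t^2.\tag{4.4}$$

Let $\mathcal X$ be the set of *flags*, that is, incident pairs $(P,\ell)$. The group $\Gamma=SL_3(\mathbb F_p)\times S_\Lambda\times S_\Lambda$ acts on points, lines and flags. Its last two factors permute the copies of points and of lines.

Decompose an expander on $\Lambda$ vertices into permutations, and use these in each of the last two factors. Together with the elementary matrices, they give a symmetric multiset $S\subseteq\Gamma$ of bounded size that defines an expander on $\mathcal X$. We include the identity in $S$.

A *flag instance* is a constraint graph on $\{1,\dots,K\}\times\mathcal X$ whose edges form a union of *bundles*. The bundle $(u,u',\gamma)$, with $\gamma\in\Gamma$, joins $(u,x)$ to $(u',\gamma x)$ for every flag $x$. Different edges of a bundle may have different constraints. We call $u$ a *layer*, and its *degree* is the number of bundle ends at $u$.

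**Theorem 5.** *There are constants $k\ge2$, $d$ and $\eta>0$ for which the following holds. Given a 3-CNF formula with $N$ clauses and an integer $1\le\Lambda\le\sqrt N$, one can construct in polynomial time a flag instance over $\mathbb Z_k$ such that:*

- *$N\le|\mathcal X|\le N(\log N)^{O(1)}$ and $K\le(\log N)^{O(1)}$;*
- *every bundle joins distinct layers, and every layer has degree between 1 and $d$;*
- *the gap is zero if the formula is satisfiable, and at least $\eta$ otherwise.*

*Proof.* *Routing.* Start with the graph from Theorem 1(a), without isolated vertices. Taking disjoint copies if necessary, assume it has $M\ge N$ edges. Choose a prime $p$ with $2M\le|\mathcal X|=O(M)$, and identify the vertices with distinct flags.

Let $Q$ be the transition matrix of the walk on $\mathcal X$ with steps from $S$. For some $L_0=O(\log N)$ and every $i\ge L_0$, all entries of $Q^i$ lie between $1/(2|\mathcal X|)$ and $3/(2|\mathcal X|)$.

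For each edge $(x,x')$, independently take a walk of length $2L_0$ from $x$, conditioned to end at $x'$. It visits $z$ at time $i\le L_0$ with probability at most $3Q^i(x,z)$. For $i\ge L_0$, the bound is $3Q^{2L_0-i}(z,x')$. Degrees are bounded and $Q$ is doubly stochastic. So the number of walks at $z$ at time $i$, denoted $\mathrm{load}(z,i)$, has mean $O(1)$. By independence,

$$\mathbb E\sum_{z,i}2^{\mathrm{load}(z,i)}=O(L_0|\mathcal X|).$$

The method of conditional expectations finds walks for which all loads are $O(\log N)$. Color them greedily with $O(\log^2N)$ colors, so that walks of one color never occupy the same flag at the same time.

Create a base layer holding the original variables, and one layer for each color and time. Join consecutive layers of each color by a bundle for every $\gamma\in S$. Join the first and last layers of each color to the base by identity bundles.

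The walk for $(x,x')$ now gives a path between the base vertices $x$ and $x'$. Put the original constraint on its last edge and equality constraints on its other edges. Leave all unused edges unconstrained. The paths are edge-disjoint, and each violated original constraint forces a violation on its path. We obtain a flag instance with $(\log N)^{O(1)}$ bundles. Its gap is zero in the satisfiable case, and at least $(\log N)^{-O(1)}$ otherwise.

*Amplification.* We show that a round of Dinur's amplification can be carried out within the class of flag instances. Isolated layers are deleted throughout.

(i) Apply Theorem 1(b), using the same expander for all clouds in a layer. Each layer splits into one layer per bundle end, and the new equality edges form identity bundles.

(ii) Add unconstrained identity bundles along an expander on the set of layers. Also add the unconstrained bundles $(u,u,\gamma)$ for all $u$ and all $\gamma\in S$. The added graph is a Cartesian product of expanders. So the whole graph is an expander with a loop at every vertex. The gap falls by at most a constant factor.

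(iii) Take the $h$-th power, and call its alphabet $\Sigma'$. A walk from $(u,x)$ along a given sequence of bundle ends finishes at $(u',\gamma x)$, where $u'$ and $\gamma$ do not depend on $x$. Thus the power is a flag instance.

(iv) Fix a binary code $\mathrm{Enc}$ of relative distance $1/2$ whose messages are the letters of $\Sigma'$ and the subsets of $\Sigma'\times\Sigma'$. A Hadamard code will do. Take a tester for

$$\mathcal R=\{(\mathrm{Enc}\,a,\ \mathrm{Enc}\,a',\ \mathrm{Enc}\,\varphi):(a,a')\in\varphi\}.$$

Replace each vertex by a block of bits and each edge by a copy of this tester. The first two input blocks are those of the endpoints. The third is a dummy block: the constraints ignore its values and use the bits of $\mathrm{Enc}\,\varphi$, where $\varphi$ is the constraint of that edge. All copies have the same underlying graph, so we again obtain a flag instance.

To bound the gap in (iv), decode each vertex block to a nearest encoded letter. Suppose the decoded pair violates $\varphi$. Then every member of $\mathcal R$ differs from the tester's input in at least a quarter of one block. Step (iv) therefore loses at most a factor $12/c_0$, which does not depend on $h$.

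For a sufficiently large constant $h$, one round raises the gap to at least $\min\{2\,\mathrm{gap},2/h\}$. It preserves satisfiability, returns to the alphabet $\Sigma_0$, and multiplies the number of bundles by a constant. After $O(\log\log N)$ rounds, the gap is constant and there are $(\log N)^{O(1)}$ bundles. Finally, apply (i) once more and discard any equality loops. ∎

## 4.3 A Lower Bound with a Known Zero-Loss Solution

### 4.3.1 Forcing the Basis Vectors

The next lemma shows that certain sparse matrices have essentially one economical factorization, even when their columns are linearly dependent.

**Lemma 6.** *Fix positive integers $\Delta$ and $\Delta'$. Let $U$ be a 0–1 matrix with $r$ columns $U_a$, with supports $S_a$. Suppose every row has at most $\Delta$ ones, and*

$$1\le|S_a|\le\Delta',\qquad|S_a\cap S_{a'}|\le|S_a|/(2\Delta)\quad(a\ne a').$$

*Let $\delta>0$ be sufficiently small in terms of $\Delta,\Delta'$. Suppose $W,H\ge0$, $W$ has at most $(1+\delta)r$ columns $w_b$, and $\|U-WH\|_F^2\le\delta^6r$. Then there are a set $\mathcal G$ of $(1-O(\delta))r$ indices and an injection $\sigma$ such that*

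$$\|H_{\sigma(a),a}\,w_{\sigma(a)}-U_a\|\le2\delta\qquad(a\in\mathcal G).$$

*Proof.* Discard the zero columns of $W$ and normalize the rest. Call $a$ *regular* if $\|U_a-WH(:,a)\|^2\le\delta^5$ and $\|W(S_a,:)\|_F^2\le1/\delta$. At most $(1+2\Delta)\delta r$ indices are not regular.

Say that $w_b$ is *inside* $a$ if its norm off $S_a$ is at most $\delta$. Such a column has an entry larger than $\delta$, and that entry lies in every support the column is inside. So each column is inside at most $\Delta$ indices.

Let $a$ be regular, and let $v$ be the sum of the terms $H_{ba}w_b$ with $w_b$ not inside $a$. Off $S_a$, the squared norm of $v$ is at most $\delta^5$. By (2.1), the squared coefficients of these terms sum to at most $\delta^3$. Hence the norm of $v$ on $S_a$ is at most $\delta$. The sum $\tilde u$ of the terms inside $a$ therefore satisfies

$$\|\tilde u-U_a\|\le\delta+2\delta^{5/2}\le2\delta.\tag{4.5}$$

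Let each column divide one unit of charge equally among the indices it is inside. Let $\mathcal G$ consist of the regular $a$ that have exactly one column inside them, this column being inside no other index. By (4.5), $\mathcal G$ has the required injection.

We claim that every other regular $a$ receives charge at least $1+1/\Delta$. This is immediate unless there are at most $\Delta$ columns inside $a$, each also inside a second index. In that case, the second supports cover at most half of $S_a$. At an uncovered row, each of these columns is at most $\delta$. Their coefficients are at most $\|\tilde u\|\le\sqrt{\Delta'}+1$. So $\tilde u$ is $O(\delta)$ at that row, contradicting (4.5).

Each member of $\mathcal G$ receives charge 1, and the total charge is at most $(1+\delta)r$. Thus only $O(\delta r)$ regular indices lie outside $\mathcal G$. ∎

### 4.3.2 The Reduction

**Theorem 7.** *There is a constant $\varepsilon_0>0$ for which the following holds. Given a 3-CNF formula with $N$ clauses and an integer $1\le\Lambda\le\sqrt N$, one can construct in polynomial time an integer $r$ and a nonnegative rational matrix $V$, with $O(r)$ rows and columns, such that*

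$$N^{2/3}\Lambda^{-1/3}\le r\le N^{2/3}\Lambda^{-1/3}(\log N)^{O(1)}.$$

*If the formula is satisfiable, then $\mathrm{OPT}_r(V)=0$. Otherwise, with $\varepsilon=\varepsilon_0\Lambda^{-6}$,*

$$\mathrm{OPT}_{r'}(V)>\varepsilon\|V\|_F^2\qquad\text{for every } r'\le(1+\varepsilon)r.$$

*Proof.* Take the flag instance from Theorem 5. For a small rational constant $\kappa>0$, to be chosen last, put

$$\delta=\kappa/\Lambda,\qquad\beta=\kappa\delta^3,\qquad\nu=1/\lceil\sqrt t\,\rceil.$$

Note that $1/4\le t\nu^2\le1$. Implied constants below do not depend on $\kappa$, $\Lambda$ or the formula.

**The matrix $U$.** For each layer $u$, create a *point wire* $(u,P)$ for every point and a *line wire* $(u,\ell)$ for every line. A wire $\omega$ owns $k$ rows, whose unit vectors we denote by $[\omega,b]$ for $b\in\mathbb Z_k$. Let $\mathbf 1_\omega$ be their sum, and let $\overline{[\omega,b]}=\mathbf 1_\omega-[\omega,b]$.

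We also create *gates*. Each gate has a set of options, and each option has a signal vector.

| Gate | Options | Signal |
|---|---|---|
| A selector for each point wire $\omega$ | $o\in\mathbb Z_k$ | $[\omega,o]$ |
| An absorber for each line wire $\omega$ | $o\in\mathbb Z_k$ | $\overline{[\omega,o]}$ |
| A checker $(e,P,\varphi)$ for each bundle $e=(u,u',\gamma)$, point $P$ and set $\varphi\subseteq\mathbb Z_k^2$ | $(o,o')\in\varphi$ | $\overline{[(u,P),o]}+\overline{[(u',\gamma P),o']}$ |

Each gate $g$ owns a block of rows indexed by $\{1,\dots,L\}^{k^2}$, with indicator vector $\mathbf 1_g$. Assign its options to distinct coordinates. For each option $o$ and each $1\le i\le L$, the matrix $U$ has a column $(g,o,i)$. This column is the indicator of the rows of the block whose $o$-coordinate is $i$, plus the signal of $o$ if $i=1$. Thus

$$\sum_{i=1}^LU_{(g,o,i)}=\mathbf 1_g+\mathrm{signal}(o).\tag{4.6}$$

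The number of ones in a row is bounded independently of $L$. Each column has at least $L^{k^2-1}$ ones, and two columns share at most $L^{k^2-2}+2k$. Hence Lemma 6 applies for a large constant $L$.

Let $r=\Theta(Kn_0)$ be the number of columns of $U$. The stated bounds on $r$ follow from $|\mathcal X|=n_0t$, $\Lambda n_0\le t^2\le2\Lambda n_0$ and $r\ge2n_0$.

**The matrix $V$.** For a line wire $c$ with absorber $g$, put $\zeta_c=\mathbf 1_c+\mathbf 1_g$. By (4.6), $\zeta_c-[c,b]$ is a sum of absorber columns for every $b$.

The matrix $V$ has two kinds of columns. First, there is a *basis column* $V_a$ for each column $a$ of $U$. Call $a=(g,o,1)$ a *carrier* if $g$ is a selector, say of $(u,P)$. For carriers, put

$$V_a=U_a+\beta\nu\sum_{\ell\ni P}\zeta_{(u,\ell)}.$$

For all other $a$, put $V_a=U_a$.

Second, there is a *test column* for each triple $j=(e,\ell,b)$, where $e=(u,u',\gamma)$ is a bundle, $\ell$ is a line, and $b\in\mathbb Z_k$. For $P\in\ell$, let $\varphi_P$ be the constraint of $e$ at the flag $(P,\ell)$. The *site* of $P$ consists of the rows of the wires $(u,P)$ and $(u',\gamma P)$, of their selectors, and of the checker $(e,P,\varphi_P+(b,b))$. These $t$ sites are disjoint. Let $\xi_j$ be $\nu$ times the indicator of their union.

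Call $(u,\ell)$ and $(u',\gamma\ell)$ the *main wires* of $j$, and put

$$V_j=\xi_j+\beta\nu^2\sum_{(u_0,\ell_0)\text{ main}}\Big(t\,[(u_0,\ell_0),b]+\sum_{\ell'\ne\ell_0}|\ell_0\cap\ell'|\,\zeta_{(u_0,\ell')}\Big).$$

There are $\Theta(r)$ tests, and each line wire is a main wire of $O(1)$ tests. Using (4.4), we have

$$\|V_a-U_a\|=O(\beta),\qquad\|V_j-\xi_j\|=O(\beta\sqrt\Lambda),\qquad\|V\|_F^2=\Theta(r).\tag{4.7}$$

The inner product $\langle\xi_j,\xi_{j'}\rangle$ is $O(\nu^2)$ times the number of point wires that the two tests share. So (4.4) also shows that the matrix $\Xi$ with columns $\xi_j$ satisfies

$$\|\Xi^T\Xi\|_F^2=O(\Lambda r).\tag{4.8}$$

**A satisfying assignment gives zero loss.** Let $y$ satisfy the instance. For the carrier $a$ with option $o$ at $(u,P)$, put

$$w_a=U_a+\beta\nu\sum_{\ell\ni P}\big[(u,\ell),\ o-y(u,P,\ell)\big].$$

For all other $a$, put $w_a=U_a$. Each basis column is $w_a$ plus a nonnegative combination of absorber columns.

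Consider the test $(e,\ell,b)$. At the site of $P$, choose the selector options $y(u,P,\ell)+b$ and $y(u',\gamma P,\gamma\ell)+b$. This pair is an option of the checker, and we choose it too. Use all columns of the chosen options with coefficient $\nu$. By (4.6), their $U$-parts sum to $\xi_j$.

All $t$ chosen carriers of layer $u$ contribute $\beta\nu^2$ to row $b$ of the wire $(u,\ell)$. Any other wire $(u,\ell')$ receives $|\ell\cap\ell'|$ contributions, and its absorber completes each one to $\beta\nu^2\zeta_{(u,\ell')}$. The same holds in layer $u'$. This reproduces $V_j$, so $\mathrm{OPT}_r(V)=0$.

**A small loss gives a good assignment.** Suppose $W,H\ge0$, $W$ has at most $(1+\delta)r$ columns, and $E=WH-V$ satisfies

$$\|E\|_F^2\le\kappa^2\beta^2r.\tag{4.9}$$

We show that the gap of the instance is less than $\eta$ when $\kappa$ is small enough. Since $\kappa^2\beta^2=\kappa^{10}\Lambda^{-6}$, this will prove the theorem.

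Choose a test $j=(e,\ell,b)$ and a point $P\in\ell$ uniformly. This selects a uniform edge of the instance and an independent uniform $b$. Write $x\approx x'$ if $x-x'$ tends to zero in probability as $\kappa\to0$, uniformly over $\Lambda$, the instance, and all factorizations as above.

*Step 1: most columns of $W$ are close to columns of $U$.* By (4.7) and (4.9), Lemma 6 applies with the coefficients of the basis columns. After rescaling and relabeling, $W$ has columns $w_a$, for $a\in\mathcal G$, with

$$\|w_a-U_a\|\le2\delta,\qquad0\le w_a\le V_a+E_a.\tag{4.10}$$

The upper bound holds because $w_a$ is one term of the nonnegative sum that reconstructs $V_a$. The remaining $O(\delta r)$ nonzero columns, normalized, form a matrix $Z$. Write the reconstruction of test $j$ as

$$v_j=V_j+E_j=\sum_{a\in\mathcal G}h_j(a)\,w_a+Z\tilde h_j,$$

and set $h_j(a)=0$ for $a\notin\mathcal G$. By (4.9), $\|E_j\|/\beta\approx0$, so $\|v_j-\xi_j\|\approx0$. By (2.1), the vectors $v_j$, $h_j$ and $\tilde h_j$ have norm $O(1)$ with probability tending to one.

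*Step 2: the test codes nearly solve $Uh=\xi_j$.* The matrix $Y=[\,W_{\mathcal G}-(1-2\delta)U_{\mathcal G},\ Z\,]$ is nonnegative, and $\|Y\|_F^2=O(\delta r)$. Let $\hat h_j$ list the coefficients in $v_j$, and put $x_j=Y\hat h_j$. Then $v_j=(1-2\delta)Uh_j+x_j$ and $0\le x_j\le v_j$. Hence

$$\|x_j\|^2\le\langle x_j,v_j\rangle\approx\langle x_j,\xi_j\rangle.$$

Let $\Pi$ project onto the eigenvectors of $\Xi\Xi^T$ with eigenvalue greater than $\Lambda/\sqrt\kappa$. Using (4.8),

$$\|\Pi\Xi\|_F^2=O(\sqrt\kappa\,r),\qquad\|Y^T(I-\Pi)\Xi\|_F^2\le\frac\Lambda{\sqrt\kappa}\|Y\|_F^2=O(\sqrt\kappa\,r).$$

It follows that

$$\langle x_j,\xi_j\rangle\le\|x_j\|\,\|\Pi\xi_j\|+\|\hat h_j\|\,\|Y^T(I-\Pi)\xi_j\|\approx0.$$

Therefore

$$\|Uh_j-\xi_j\|\approx0.\tag{4.11}$$

At the site of $P$, define the *mass* of option $o$ of gate $g$ to be $h_j(g,o,1)/\nu$. Denote these masses by $\chi_P$ and $\chi'_P$ for the two selectors, and by $\psi_P$ for the checker. By (4.11), the residual on a random site, divided by $\nu$, is $\approx0$. Row $(1,\dots,1)$ of each gate shows that

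$$\sum_o\chi_P(o)\approx\sum_o\chi'_P(o)\approx\sum_{(o,o')}\psi_P(o,o')\approx1.\tag{4.12}$$

By Cauchy–Schwarz, (4.12) also holds after averaging over $P\in\ell$.

*Step 3: the carriers must supply the main wires.* Fix $b'\in\mathbb Z_k$, and let $i$ be row $b'$ of the main wire $c=(u,\ell)$. Any given row occurs as $i$ with probability $O(1/r)$. Three contributions to $v_j(i)$ are negligible compared with $\beta$.

- *The columns of $Z$.* Restrict all vectors to the rows of line wires. There $Z\tilde h_j$ is dominated by $v_j$, whose norm is $O(\beta\sqrt\Lambda)$ with probability tending to one. Also, $Z\tilde h_j$ lies in a fixed subspace of dimension $O(\delta r)$, with projector $\Pi'$. Its $i$-th entry is therefore at most $O(\beta\sqrt{\Lambda\Pi'_{ii}})$, and $\mathbb E[\Lambda\Pi'_{ii}]=O(\kappa)$.
- *The excess of $w_a(i)$ over $V_a(i)$.* By (4.10), these excesses contribute at most $\|E(i,:)\|\,\|h_j\|$. By (4.9), $\|E(i,:)\|/\beta\approx0$.
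- *The absorber of $c$.* Each of its columns in $\mathcal G$ is at least $1-2\delta$ in a row of its block, where $V_j$ vanishes. So their coefficients are at most $2\|E_j\|$.

The only other indices $a$ with $V_a(i)\ne0$ are the carriers at $(u,P)$ for $P\in\ell$, and for these $V_a(i)=\beta\nu$. For the carrier $a$ with option $o$, define

$$M_{u,P,\ell}(o,b')=\min\{w_a(i)/(\beta\nu),\,1\}\in[0,1],$$

with value 0 if $a\notin\mathcal G$. This array depends on $W$ and on the vertex $(u,P,\ell)$, but not on the test. Dividing $v_j(i)$ by $\beta t\nu^2$ gives

$$\frac1t\sum_{P\in\ell}\sum_o\chi_P(o)\,M_{u,P,\ell}(o,b')\approx\begin{cases}1,&b'=b,\\0,&b'\ne b.\end{cases}$$

Combining this with the averaged form of (4.12), we obtain

$$\frac1t\sum_{P\in\ell}\sum_o\chi_P(o)\Big(1-M_{u,P,\ell}(o,b)+\sum_{b'\ne b}M_{u,P,\ell}(o,b')\Big)\approx0.\tag{4.13}$$

The same argument applies to the other main wire.

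*Step 4: decoding.* Say that option $o$ has *type $b$* at the vertex $(u,P,\ell)$ if the bracket in (4.13) is less than $1/2$. An option has at most one type at a vertex. All terms of (4.13) are nonnegative, so $\chi_P$ places mass $\approx1$ on options of type $b$.

Now $b$ is independent of the edge and takes only $k$ values. So, with probability tending to one, each endpoint of a random edge has an option of every type. There are $k$ options and $k$ types, so there is then exactly one option of each type. Assign to each vertex its option of type 0 when that option is unique, and an arbitrary letter otherwise.

Condition on $b=0$, and let $y$ and $y'$ be the letters assigned to the endpoints. Then $\chi_P(y)\approx1$ and $\chi'_P(y')\approx1$. In row $y$ of the wire $(u,P)$, the vector $Uh_j/\nu$ is $\approx1$, and it is at least

$$\chi_P(y)+\sum_{(o,o'):\,o\ne y}\psi_P(o,o').$$

So the last sum is $\approx0$. The other wire gives the same conclusion for $o'\ne y'$. By (4.12), the checker has total mass $\approx1$. Thus $(y,y')$ is one of its options with probability tending to one, which means that the edge is satisfied. For a small enough constant $\kappa$, the assignment violates less than a fraction $\eta$ of the edges. ∎

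**Corollary 8.** *It is NP-hard to distinguish $\mathrm{OPT}_r(V)=0$ from $\mathrm{OPT}_r(V)>\varepsilon_0\|V\|_F^2$.*

*Moreover, there is a constant $C$ such that the following holds under the randomized ETH. Fix a rational $a\in[0,6]$, and let*

$$J(r)=\exp\big(r^{3/2+a/12}/\log^C(2r)\big).$$

*No algorithm running in time $J(r)$ times a polynomial in the input length finds an $\varepsilon_0r^{-a}$-solution, with probability at least $1/J(r)$, on every input with $\mathrm{OPT}_r(V)=0$.*

*Proof.* The first claim is Theorem 7 with $\Lambda=1$. For the second, take $\Lambda=\lfloor N^{2a/(18+a)}\rfloor$. Then

$$N^{12/(18+a)}\le r\le N^{12/(18+a)}(\log N)^{O(1)}.$$

Hence $r^{-a}\le\Lambda^{-6}$, and $J(r)=2^{o(N)}$ when $C$ is large. Run the supposed algorithm $\lceil2J(r)\rceil$ times, stopping each run at its time bound. Accept if some feasible output has loss at most $\varepsilon_0\Lambda^{-6}\|V\|_F^2$. This decides satisfiability with bounded error in time $2^{o(N)}$. ∎

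### Discussion of Theorem 7

The case $a=0$ of Corollary 8 matches Theorem 4, up to logarithmic factors in the exponent, for every fixed $\varepsilon\le\varepsilon_0$. It does so for both running time and success probability. The cases $a>0$ show that the factor $\varepsilon^{-3}$ cannot be replaced by $\varepsilon^{-c}$ for any $c<1/12$.

The corollary also applies to the iteration in [19], run for polynomial time with any efficiently computable initialization and step-sizes. Under the randomized ETH, its success from random starts cannot extend to all zero-loss NMF instances.

The two proofs arrive at $3/2$ for related reasons. Inequality (4.2) shows that about $\sqrt r$ guesses per row or column suffice. The projective plane stores about $\sqrt r$ letters in each carrier. Because two lines meet only once, reading the letters along one line barely disturbs the other lines.

# Chapter 5: Conclusion

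Under the randomized ETH, solving NMF to a sufficiently small fixed additive accuracy costs $\exp(\tilde\Theta(r^{3/2}))$, up to polynomial factors in the input size. The exponent is the same whether or not a zero-loss solution exists, and a restarted stochastic gradient method attains it. Algorithm A is intended to establish this worst-case bound, and its constants are far too large for practical use.

Two questions remain. The best power of $1/\varepsilon$ multiplying $r^{3/2}$ lies between $1/12$ and $3$, and we have not determined it. We also do not know whether the unmodified iteration of [19], with a suitable random initialization, achieves the success probability of Theorem 4.
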